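# χ²-confidence sets of optimal size in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Geer and Stucky showed that, for an arbitrary fixed design, a de-sparsified estimator of a group of $q$ regression coefficients is normal up to a remainder governed by the $\ell_1$-error of an initial estimator. Their theorem gives a confidence set only when this remainder is negligible. It leaves open the size of the set and the choice of the tuning parameter. We treat these questions for every design and every group. A normalized multivariate square-root Lasso gives a $\chi^2$-set that tolerates a much larger remainder and has minimax volume radius up to a factor $\sqrt{\min(q,\log p)}$. Nonlinear scores remove this factor. They also give the minimax diameter in any prescribed norm, up to a logarithm of $q$. The results extend to every sparsity-inducing norm. For Gaussian designs the first set attains the oracle volume radius when $s\log p=o(\sqrt{nq})$, and the order $\sqrt{nq}$ cannot be improved.

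## 1 Introduction

Consider the linear model
$$Y=X\beta^0+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma_0^2I),$$
with a fixed $n\times p$ design $X$, where $p$ may exceed $n$. We want a confidence set for $\beta^0_J$, where $J\subset\{1,\dots,p\}$ is a given group of size $q<p$. The only standing assumption on the design is that $X_J$ has rank $q$.

De-sparsified estimators of single coefficients are due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). For groups, van de Geer and Stucky (2016, Theorem 1) use a multivariate square-root Lasso with tuning parameter $\lambda$. Assuming that its residual matrix has full rank, they obtain an estimator $\hat b_J$ and a matrix $M$ with
$$M(\hat b_J-\beta^0_J)/\sigma_0=\mathcal N_q(0,I)+\mathrm{rem},\qquad \|\mathrm{rem}\|_\infty\le r:=\sqrt n\lambda\|\hat\beta_{-J}-\beta^0_{-J}\|_1/\sigma_0. \tag{1}$$
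Here $\hat\beta$ is an initial estimator. For a $\chi^2$-set they require $r=o_{\mathbb P}(q^{-1/4})$. They point out that the size of the set is not controlled and that the choice of $\lambda$ is open.

Other constructions for groups are given by Mitra and Zhang (2016), Stucky and van de Geer (2018) and Lim et al. (2026). For an $s$-sparse vector without further structure, their guarantees need at least $s\log p=o(\sqrt n)$. Cai and Guo (2017) and Xie and Huang (2026) study optimal rates for a scalar parameter, in the worst case over random designs.

Optimality for each individual design is known when $q=1$. Donoho (1994) proved that affine intervals are nearly minimax over convex parameter sets, and Armstrong, Kolesár and Kwon (2020) developed this for regression with a norm bound on the nuisance parameter. For vector parameters, Juditsky and Nemirovski (2020) combine many scalar estimates into a polyhedral estimate, which they prove nearly minimax for certain families of parameter sets and losses. Neykov (2023) treats arbitrary convex sets, for direct observations and Euclidean loss. We know of no such result for arbitrary designs, groups and penalties.

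We strengthen (1) to a statement about size. Let $\rho$ be a bound on the standardized error of the initial estimator. We compare our sets with all sets that are valid on a ball of nuisance parameters of radius $\rho\sigma_0$, for the design at hand.

Theorem 1 keeps the form of (1). It has the $\ell_2$-bound on the remainder that (1) implies, and $|\det M|$ is at least as large. It gives finite-sample coverage. The cost in volume radius is negligible as long as the bound $\sqrt n\lambda\rho$ on $r$ is $o(\sqrt q/\kappa)$, where $\kappa=\sqrt{\min(q,2\log 2p)}$. With an explicit $\lambda$, the volume radius is minimax up to the factor $\kappa$. The set comes from one convex program of polynomial size.

Theorem 2 removes $\kappa$, and so determines the minimax volume radius up to constants for every design. It also gives the minimax diameter in any Euclidean norm up to $\sqrt{\log(eq)}$, and in any norm up to $\log(eq)$. The gain over (1) can be large. In Example 1, every valid ellipsoid based on (1) has a volume radius that is too large by a factor $\sqrt q$.

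Sections 2 and 3 contain the constructions and the main results, and Section 4 the lower bounds behind them. Sections 5 and 6 treat weak and structured sparsity. Section 7 is a discussion, and Section 8 contains the proofs.

### 1.1 Notation

We write $\|v\|_n=\|v\|_2/\sqrt n$ for $v\in\mathbb R^n$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. Throughout, $\Omega$ is a norm on $\mathbb R^{p-q}$ with dual norm $\Omega_*$. The leading case is $\Omega=\|\cdot\|_1$.

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^q$. The *volume radius* of $\mathcal C\subset\mathbb R^q$ is
$$\mathrm{vr}(\mathcal C)=(\mathrm{vol}\,\mathcal C/\mathrm{vol}\,\mathbb B)^{1/q}.$$
Its diameter in a norm $N$ is $\mathrm{diam}_N(\mathcal C)$.

The letter $g$ denotes a standard normal vector of the appropriate dimension, and $\vartheta$ is uniform on the unit sphere of $\mathbb R^q$. We fix $\alpha\in(0,1/8]$ and let $c_q^2$ be the $(1-\alpha)$-quantile of $\chi^2_q$. Constants $C_\alpha$ depend on $\alpha$ only.

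## 2 The square-root Lasso norm and a multivariate version

### 2.1 The square-root Lasso norm

For $\rho>0$ define a norm on $\mathbb R^q$, and its unit ball, by
$$N_\rho(b)=\min_\gamma\Big\{\frac{\|X_Jb-X_{-J}\gamma\|_2}{\sqrt q}+\frac{\Omega(\gamma)}{\rho}\Big\},\qquad D(\rho)=\{b:N_\rho(b)\le1\}.$$
Up to the factor $\sqrt{n/q}$, this is the optimal value of the square-root Lasso (Belloni et al., 2011) for regressing $X_Jb$ on $X_{-J}$, with tuning parameter $\sqrt{q/n}/\rho$. Clearly
$$D(L\rho)\subset L\,D(\rho)\qquad(L\ge1).\tag{2}$$

**Lemma 1.** *If $|u^Tb|\le N_\rho(b)$ for all $b$, then there is a $z\in\mathbb R^n$ with*
$$X_J^Tz=u,\qquad\|z\|_2\le1/\sqrt q,\qquad\Omega_*(X_{-J}^Tz)\le1/\rho.$$

### 2.2 A normalized multivariate square-root Lasso

For a $(p-q)\times q$ matrix $\Gamma$ put
$$\|\Gamma\|_\Omega=\sqrt{\pi/2}\;\mathbb E\,\Omega(\Gamma g).$$
Let $\|\cdot\|_\Omega^*$ be the dual norm for the trace inner product. When $\Omega=\|\cdot\|_1$, these are the sum and the maximum of the Euclidean norms of the rows.

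Let $\kappa\ge1$ be a number such that
$$\sqrt q\;\mathbb E\,\Omega_*(G\vartheta)\le\kappa\|G\|^*_\Omega\quad\text{for all }G.\tag{3}$$
For the $\ell_1$-norm we take $\kappa=\sqrt{\min(q,2\log2p)}$; see Lemma 8.

Given $\lambda>0$, put $\mu=\sqrt{nq}\,\lambda$ and
$$(\hat A,\hat\Gamma)\in\arg\min_{A,\Gamma}\big\{\|X_JA-X_{-J}\Gamma\|_{\rm nuc}+\mu\|\Gamma\|_\Omega-\log\det A\big\},\tag{4}$$
where $A$ is symmetric and positive definite. Let $\hat R=X_J\hat A-X_{-J}\hat\Gamma$.

The nuclear norm loss is that of van de Geer and Stucky. We use a rotation-invariant penalty and let the program choose the basis of the group. The determinant normalization is borrowed from the $\ell$-position in convex geometry (Lewis, 1979; Pisier, 1989, Chapter 3).

**Lemma 2.** *The minimum in (4) is attained, and*
$$\|\hat R\|_{\rm nuc}+\mu\|\hat\Gamma\|_\Omega=q.\tag{5}$$
*The KKT-conditions provide an $n\times q$ matrix $Q$ with*
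$$\|Q\|_{\rm op}\le1,\qquad\|X_{-J}^TQ\|^*_\Omega\le\mu,\tag{6}$$
*such that*
$$|\det(Q^TX_J)|\ge1/\det\hat A\ge|\det(Q'^TX_J)|$$
*for every $Q'$ satisfying (6). If $\hat R$ has rank $q$, then $Q=\hat R(\hat R^T\hat R)^{-1/2}$.*

## 3 Confidence sets for $\beta^0_J$

### 3.1 The construction

Let $\hat\beta$ be any initial estimator and $\bar\sigma>0$ any statistic. Put
$$h=\hat\beta_{-J}-\beta^0_{-J},\qquad\tilde Y=Y-X_{-J}\hat\beta_{-J}=X_J\beta_J^0-X_{-J}h+\epsilon.\tag{7}$$
Fix $\rho>0$ and define the event
$$\mathcal E=\{\Omega(h)\le\rho\bar\sigma,\ \sigma_0\le\bar\sigma\}.$$
No sample splitting is needed. As in Donoho (1994), both sets below allow explicitly for the possible bias.

**Definition 1.** With $Q$ from Lemma 2, let
$$M=Q^TX_J,\qquad\hat b_J=\hat\beta_J+M^{-1}Q^T(Y-X\hat\beta)=M^{-1}Q^T\tilde Y.$$
The *one-step set* is
$$\mathcal C_\lambda=\Big\{b:\ \min_{\Omega(\gamma)\le\rho\bar\sigma}\|M(\hat b_J-b)-Q^TX_{-J}\gamma\|_2^2\le\bar\sigma^2c_q^2\Big\}.$$

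Here $u^T\beta_J^0$ is estimated with the score $QM^{-T}u$, which is linear in $u$. The second construction drops this linearity. It is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020), with a particular choice of scores.

Let $N$ be a norm on $\mathbb R^q$. Choose a $1/2$-net $u_1,\dots,u_m$ of the dual unit ball, in the dual norm, with $m\le5^q$. Then
$$\max_i|u_i^Tb|\le N(b)\le2\max_i|u_i^Tb|.\tag{8}$$
Consider the convex program
$$V_N(\rho)=\min_{z_1,\dots,z_m:\ X_J^Tz_i=u_i}\ \mathbb E\max_i\big\{|z_i^Tg|+\rho\,\Omega_*(X_{-J}^Tz_i)\big\}.\tag{9}$$
The objective is at least $\sqrt{2/\pi}\max_i\|z_i\|_2$, so the minimum is attained.

**Definition 2.** Let $(z_i)$ solve (9), and let $c_Z$ be the $(1-\alpha)$-quantile of $\max_i|z_i^Tg|$. The *score set* is
$$\mathcal S_N=\big\{b:\ |z_i^T(\tilde Y-X_Jb)|\le\bar\sigma\big(c_Z+\rho\,\Omega_*(X_{-J}^Tz_i)\big)\ \text{ for all }i\big\}.$$

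### 3.2 The main results

Our benchmark is the problem in which $\sigma_0=1$ is known and $\beta^0$ lies in
$$\Theta(\rho)=\{\beta\in\mathbb R^p:\Omega(\beta_{-J})\le\rho\}.$$
Call a measurable random set $\mathcal C$ *valid* if $\mathbb P_\beta(\beta_J\in\mathcal C)\ge1-\alpha$ for all $\beta\in\Theta(\rho)$. Define
$$\mathcal V(\rho)=\inf_{\mathcal C\text{ valid}}\ \sup_{\beta\in\Theta(\rho)}\mathbb E_\beta\,\mathrm{vr}(\mathcal C),\qquad\Delta_N(\rho)=\inf_{\mathcal C\text{ valid}}\ \sup_{\beta\in\Theta(\rho)}\mathbb E_\beta\,\mathrm{diam}_N(\mathcal C).$$
There is no restriction on the shape of $\mathcal C$ or on the cost of computing it.

**Theorem 1.** *For every $X$, $J$, $\Omega$, $\rho$ and $\lambda$ the following hold.*

*(a) We have*
$$M(\hat b_J-\beta^0_J)/\sigma_0=\mathcal N_q(0,Q^TQ)+\mathrm{rem},\qquad\|\mathrm{rem}\|_2\le\sqrt{nq}\,\lambda\,\Omega(h)/\sigma_0.$$
*Here $Q^TQ\preceq I$, with equality if $\hat R$ has rank $q$. For $\Omega=\|\cdot\|_1$, the value $|\det M|$ is at least that of the matrix in (1) with the same $\lambda$.*

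*(b) The set $\mathcal C_\lambda$ covers $\beta_J^0$ with probability at least $1-\alpha-\mathbb P(\mathcal E^c)$, and*
$$\mathrm{vr}(\mathcal C_\lambda)\le\bar\sigma\,|\det M|^{-1/q}\big(c_q+\kappa\sqrt n\lambda\rho\big).$$

*(c) If $\lambda=\sqrt{q/n}/(\kappa\rho)$, then*
$$\mathrm{vr}(\mathcal C_\lambda)\le C_\alpha\,\bar\sigma\min\{\mathcal V(\kappa\rho),\ \kappa\,\mathcal V(\rho)\}.$$

Enlarging the ellipsoid by the $\ell_2$-bound in (a) would give (b) with $\sqrt q$ in place of $\kappa$. The gain arises because the remainder lies in a known set of small mean width. The next theorem removes $\kappa$ altogether.

**Theorem 2.** *For every $X$, $J$, $\Omega$, $\rho$ and $N$ the following hold.*

*(a) The set $\mathcal S_N$ covers $\beta^0_J$ with probability at least $1-\alpha-\mathbb P(\mathcal E^c)$.*

*(b) For $N=N_\rho$,*
$$\mathrm{vr}(\mathcal S_N)\le C_\alpha\,\bar\sigma\,\mathrm{vr}(D(\rho))\le39\,C_\alpha\,\bar\sigma\,\mathcal V(\rho).$$

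*(c) For every norm $N$,*
$$\mathrm{diam}_N(\mathcal S_N)\le C_\alpha\,\bar\sigma\,\log(eq)\,\Delta_N(\rho).$$
*If $N$ comes from an inner product, then $\log(eq)$ may be replaced by $\sqrt{\log(eq)}$.*

In the benchmark problem we may take $\hat\beta=0$ and $\bar\sigma=1$, and then $\mathcal E$ always holds. Therefore
$$\mathrm{vr}(D(\rho))/39\ \le\ \mathcal V(\rho)\ \le\ C_\alpha\,\mathrm{vr}(D(\rho)).$$
The minimax volume is thus described by the square-root Lasso with $\sqrt n\lambda\rho=\sqrt q$.

To compare with (1), multiply the scores of Lemma 1 by $\sqrt q$. At $\beta_J^0$, the largest standardized score statistic is then a known pivot of order at most $\sqrt q$, plus a remainder of at most $r$. For the norm of the pivot in (1), the corresponding bound is $\sqrt q\,r$.

## 4 Theory for the size of confidence sets

In this section $\sigma_0=1$. Put
$$K=\{X_{-J}\gamma:\Omega(\gamma)\le\rho\},\qquad d(b)=\min_{k\in K}\|X_Jb-k\|_2.$$
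The lower bound for the volume follows the argument of Pratt (1961).

**Lemma 3.** *We have $\mathrm{vr}(D(\rho))\le39\,\mathcal V(\rho)$. Moreover, every valid set satisfies*
$$\mathbb E_0\,\mathrm{vol}(\mathcal C)\ge(1-\alpha)^2e^{-q}\,\mathrm{vol}(D(\rho)).$$

For the diameter we identify the dual of (9). Call a finitely valued random vector $B\in\mathbb R^q$ *admissible* if $\mathbb EB=0$ and $B$ can be coupled with $g\sim\mathcal N_n(0,I)$ so that
$$X_JB-\mathbb E[g\mid B]\in K\quad\text{almost surely}.\tag{10}$$

**Lemma 4.** *There is an admissible $B$ with at most $2\cdot5^q$ values such that $V_N(\rho)\le\mathbb EN(B)$.*

Writing a Gaussian maximum as an optimum over couplings is an idea of Fernique. The useful feature of (10) is that it survives conditional averaging. A short confidence set lets us average $B$ over small cells, which divides its entropy by about four. Repeating this gives the key bound.

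**Lemma 5.** *We have $V_N(\rho)\le80\log_4(48q)\,\Delta_N(\rho)$. If $N$ comes from an inner product, then $V_N(\rho)\le80\sqrt{\log_4(48q)}\,\Delta_N(\rho)$.*

The logarithm disappears if the noise is only known to be dominated by Gaussian noise. Let $\mathcal G$ be the class of noise laws with $\mathbb Ef(\epsilon)\le\mathbb Ef(g)$ for all convex $f$.

**Lemma 6.** *For every norm $N$,*
$$\tfrac12V_N(\rho)\le\inf_{\tilde b}\ \sup_{\beta\in\Theta(\rho)}\ \sup_{\mathcal G}\ \mathbb E\,N(\tilde b-\beta_J)\le4V_N(\rho),$$
*where the infimum is over all estimators.*

## 5 The size under (weak) sparsity

Let $\Omega=\|\cdot\|_1$, $q\le n/2$ and $\max_k\|X_k\|_n\le2$. Put $\lambda_0=16\sqrt{\log p/n}$. For an integer $s\ge1$ consider the capped-$\ell_1$ class of Zhang and Zhang (2014),
$$\Theta_s=\Big\{\beta:\ \sum_{k\notin J}\min\Big(\frac{|\beta_k|}{\sigma_0\lambda_0},1\Big)\le s\Big\}.$$
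It contains every $\beta$ with $s$-sparse nuisance part, and it contains $\sigma_0\Theta(s\lambda_0)$.

Let $\hat\beta$ minimize $\|Y-X\beta\|_n+\lambda_0\|\beta_{-J}\|_1$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_J$, and put $W=\Pi X_{-J}$. Assume the compatibility condition that, for some $\phi\in(0,1]$,
$$\phi^2\|v_S\|_1^2\le|S|\,\|Wv\|_n^2\quad\text{whenever }|S|\le s\text{ and }\|v_{S^c}\|_1\le7\|v_S\|_1.\tag{11}$$
The next bound is of a standard type; compare Sun and Zhang (2012).

**Lemma 7.** *Suppose $\beta^0\in\Theta_s$ and $128s\lambda_0^2\le\phi^2$. Put $\rho=480s\lambda_0/\phi^2$. With probability at least $1-2/p-2e^{-cn}$, where $c>0$ is universal,*
$$\|h\|_1\le\rho\sigma_0,\qquad\big|\|Y-X\hat\beta\|_n-\|\Pi\epsilon\|_n\big|\le\lambda_0\rho\sigma_0.$$

**Asymptotics.** Let $n,p\to\infty$, with $\phi$ bounded away from zero and $s\log p=o(n)$. Take
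$$\bar\sigma=\big(1+n^{-1/4}+\sqrt{\lambda_0\rho}\big)\,\|Y-X\hat\beta\|_2/\sqrt{n-q}.$$
Then $\mathbb P(\mathcal E)\to1$ and $\bar\sigma/\sigma_0\to1$ in probability, uniformly on $\Theta_s$. By (2) and $V_N(L\rho)\le LV_N(\rho)$ for $L\ge1$, passing from $s\lambda_0$ to $\rho$ costs only a constant factor. Since $\Theta_s\supset\sigma_0\Theta(s\lambda_0)$, the optimality statements carry over to $\Theta_s$ with unknown noise level. The factors are again $\kappa$, a constant, and $\log(eq)$ or its square root. They hold for each design satisfying (11), in the whole range $s\log p=o(n)$.

For Gaussian designs the one-step set does not lose the factor $\kappa$. No sparsity of the precision matrix is assumed.

**Theorem 3.** *Let the rows of $X$ be i.i.d. $\mathcal N_p(0,\Sigma)$ and independent of $\epsilon$. Let $\Sigma$ have unit diagonal and eigenvalues in $[1/\Lambda,\Lambda]$, for a fixed $\Lambda>1$. Suppose $n\to\infty$, $p\ge n$, $q=o(n)$ and $s\log p=o(n)$.*

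*(a) Take $\hat\beta$, $\rho$ and $\bar\sigma$ as above, with $\phi$ a small constant depending on $\Lambda$. Take $\sqrt{nq}\,\lambda=\sqrt q+2\sqrt{\log p}$. For $\beta^0\in\Theta_s$, the set $\mathcal C_\lambda$ has coverage at least $1-\alpha-o(1)$, and*
$$\mathrm{vr}(\mathcal C_\lambda)\le(1+o_{\mathbb P}(1))\,\sigma_0\det\big((\Sigma^{-1})_{JJ}\big)^{1/(2q)}\Big(\frac{c_q}{\sqrt n}+C_\Lambda\frac{s\log p}{n}\Big).$$

*(b) Suppose $s\le p^{1/2-\zeta}$ for a fixed $\zeta>0$. Let $\mathcal C$ have coverage at least $1-\alpha$ for all such $\Sigma$, all $\sigma_0\le1$ and all $\beta^0$ with $s$-sparse nuisance part. Then for large $n$, with the supremum over the same parameters,*
$$\sup\mathbb E\,\mathrm{vr}(\mathcal C)\ge c_\zeta\Big(\sqrt{\frac qn}+\frac{s\log p}n\Big).$$

The first term in (a) is the volume radius of the oracle $\chi^2$-ellipsoid, which has covariance $\sigma_0^2(\Sigma^{-1})_{JJ}/n$. It dominates when $s\log p=o(\sqrt{nq})$. With $\lambda\asymp\sqrt{\log p/n}$, the requirement attached to (1) is $s\log p=o(\sqrt n/q^{1/4})$.

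The following example shows that retuning or inflating the ellipsoid from (1) cannot give Theorem 2.

**Example 1.** Let $n=p=q+q^3$, $\sigma_0=1$ and $\rho=q^{3/2}/\sqrt n$. Take an orthonormal basis $e_j,e_{jk}$ of $\mathbb R^n$, with $j\le q$ and $k\le q^2$. The columns of interest are $X_j=\sqrt ne_j$, and the nuisance columns are $X_{jk}=\sqrt n(e_j+e_{jk})$. Condition (11) holds with $\phi=1$.

Take $\hat\beta=0$ and $\bar\sigma=1$. As $q\to\infty$, the set of Theorem 2(b) has volume radius $O(\rho/\sqrt q)$. The score set for the Euclidean norm has diameter $O(\rho(\log q/q)^{1/4})$.

Now consider any ellipsoid $\{b:\|M'(L\tilde Y-b)\|_2\le1\}$ with nonrandom $M'\in\mathbb R^{q\times q}$ and $L\in\mathbb R^{q\times n}$. The initial estimator is zero or the ordinary square-root Lasso with tuning parameter $\lambda_0$. This covers the ellipsoids from (1), for every $\lambda$ and every nonrandom radius. If such an ellipsoid is valid and $q$ is large, its volume radius is at least $\rho/8$. Hence its diameter is at least $\rho/4$.

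## 6 Structured sparsity

Theorem 2 holds for every norm $\Omega$ with the same constants. In Theorem 1 the norm enters the loss of efficiency only through $\kappa$, which is never large.

**Lemma 8.** *For every norm $\Omega$, inequality (3) holds with $\kappa=\min\{\sqrt q,C\log(ep)\}$, where $C\ge1$ is universal. For $\Omega=\|\cdot\|_1$ it holds with $\kappa=\sqrt{\min(q,2\log2p)}$.*

Thus a one-step $\chi^2$-set has minimax volume radius over $\Theta(\rho)$, up to a logarithm, for the group Lasso norm and for every other structured sparsity norm. This supplies a size statement for Theorem 3 of van de Geer and Stucky (2016).

## 7 Discussion

Our sets require a bound $\rho$ on the error of the initial estimator. Some input of this kind is unavoidable. By Lemma 3, a set that is valid on $\Theta(\rho)$ has large expected volume even at $\beta^0=0$. When the remainder is not negligible, our coverage is conservative, and we do not claim a limiting $\chi^2$-law.

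Different criteria can be combined. Intersecting two score sets, each with $\alpha/2$ in place of $\alpha$, gives the volume bound and a diameter bound at the same time.

Three questions remain. First, program (9) has up to $5^q$ scores, and we do not know whether $\kappa$ can be removed for all designs in time polynomial in $q$. Second, we do not know whether the logarithms in Theorem 2(c) are needed for exactly Gaussian noise. Third, our fixed-design lower bounds concern classes that contain an $\Omega$-ball, such as $\Theta_s$. For exact sparsity we have only the random-design bound of Theorem 3(b).

## 8 Proofs

### 8.1 Proofs for Section 2

**Proof of Lemma 1.** On $\mathbb R^n$ consider the norm
$$\nu(y)=\min_\gamma\{\|y-X_{-J}\gamma\|_2/\sqrt q+\Omega(\gamma)/\rho\}.$$
The functional $X_Jb\mapsto u^Tb$ is well defined on the column space of $X_J$ and is bounded by $\nu$. By the Hahn–Banach theorem it extends to a functional $y\mapsto z^Ty$ bounded by $\nu$. Then $X_J^Tz=u$. The two bounds follow from $\nu(y)\le\|y\|_2/\sqrt q$ and $\nu(X_{-J}\gamma)\le\Omega(\gamma)/\rho$. ∎

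**Proof of Lemma 2.** The first two terms of (4) form a norm of $(A,\Gamma)$. The objective therefore tends to infinity when $(A,\Gamma)$ becomes unbounded or $A$ approaches a singular matrix. So a minimizer exists.

The KKT-conditions give a subgradient $Q$ of the nuclear norm at $\hat R$ with two further properties. First, $X_{-J}^TQ/\mu$ is a subgradient of $\|\cdot\|_\Omega$ at $\hat\Gamma$. Second, the symmetric part of $M=Q^TX_J$ is $\hat A^{-1}$. This gives (6), and
$$q=\mathrm{tr}(M\hat A)=\mathrm{tr}(Q^T\hat R)+\mathrm{tr}(Q^TX_{-J}\hat\Gamma)=\|\hat R\|_{\rm nuc}+\mu\|\hat\Gamma\|_\Omega.$$
The matrix $\hat A^{1/2}M\hat A^{1/2}$ is the identity plus a skew-symmetric matrix. Its eigenvalues have modulus at least one, so $|\det M|\det\hat A\ge1$.

If $Q'$ satisfies (6), so does $Q'O$ for every orthogonal $O$. By the dual norm inequalities and (5), $\mathrm{tr}(O^TQ'^TX_J\hat A)\le q$. Hence $\|Q'^TX_J\hat A\|_{\rm nuc}\le q$. The arithmetic–geometric mean inequality gives $|\det(Q'^TX_J)|\det\hat A\le1$.

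Finally, at a matrix $\hat R$ of full column rank the nuclear norm is differentiable, with gradient $\hat R(\hat R^T\hat R)^{-1/2}$. ∎

### 8.2 Proofs of the main results in Section 3

We use Lemmas 3 and 5, whose proofs in Subsection 8.3 do not depend on this subsection.

**Proof of Theorem 1.** (a) By (7),
$$M(\hat b_J-\beta_J^0)=Q^T\epsilon-Q^TX_{-J}h.$$
For a unit vector $v$ we have $\|\gamma v^T\|_\Omega=\Omega(\gamma)$. Therefore
$$\gamma^TGv\le\Omega(\gamma)\,\|G\|_\Omega^*\quad\text{for all }G\text{ and }\gamma.\tag{12}$$
Taking $G=X_{-J}^TQ$ and $\gamma=h$ gives the bound on the remainder. The statements about $Q^TQ$ follow from Lemma 2.

The matrix in (1) is $Q'^TX_J$, where $Q'$ is the orthonormalized residual matrix of the multivariate square-root Lasso. Its KKT-conditions (van de Geer and Stucky, 2016, Lemma 1) say that every entry of $X_{-J}^TQ'$ is at most $\sqrt n\lambda$ in absolute value. So $Q'$ satisfies (6), and Lemma 2 applies.

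(b) Since $Q^TQ\preceq I$, we have $\|Q^T\epsilon\|_2\le\sigma_0c_q$ with probability at least $1-\alpha$. If $\mathcal E$ also holds, the choice $\gamma=-h$ shows that $\beta^0_J\in\mathcal C_\lambda$.

With $P=\{Q^TX_{-J}\gamma:\Omega(\gamma)\le1\}$ we have
$$\mathcal C_\lambda=\hat b_J+\bar\sigma M^{-1}(c_q\mathbb B+\rho P).$$
Urysohn's inequality states that $\mathrm{vr}(F)\le\mathbb E\max_{x\in F}x^T\vartheta$ for every compact convex set $F$. With (3) and (6) it gives
$$\mathrm{vr}(c_q\mathbb B+\rho P)\le c_q+\rho\,\mathbb E\,\Omega_*(X_{-J}^TQ\vartheta)\le c_q+\kappa\sqrt n\lambda\rho.$$

(c) We use the solution of (4) to show that $D(\rho')$ is large, where $\rho'=q/\mu=\kappa\rho$. Put $T=(I+\hat R^T\hat R)^{-1/2}$. Then $\|\hat RT\|_F\le\sqrt q$. Since $\|T\|_{\rm op}\le1$, Jensen's inequality and (5) give
$$\mathbb E\,\Omega(\hat\Gamma Tg)\le\mathbb E\,\Omega(\hat\Gamma g)\le\|\hat\Gamma\|_\Omega\le\rho'.$$
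Taking $\gamma=\hat\Gamma Tg$ in the definition of $N_{\rho'}$, we obtain $\mathbb EN_{\rho'}(\hat ATg)\le2$. Thus $\hat ATg\in4D(\rho')$ with probability at least $1/2$. Bounding the Gaussian density by its maximum yields
$$\tfrac12\le\frac{4^q\,\mathrm{vol}(D(\rho'))}{(2\pi)^{q/2}\det\hat A\,\det T}.$$

The singular values $s_i$ of $\hat R$ sum to at most $q$, so $1/\det T\le\prod_i(1+s_i)\le2^q$. Also $(\mathrm{vol}\,\mathbb B)^{1/q}\le\sqrt{2\pi e/q}$. Hence
$$|\det M|^{-1/q}\le(\det\hat A)^{1/q}\le16\sqrt{e/q}\;\mathrm{vr}(D(\kappa\rho)).$$
Insert this in (b), using $\kappa\sqrt n\lambda\rho=\sqrt q$ and $c_q\le\sqrt q+\sqrt{2\log(1/\alpha)}$. We get $\mathrm{vr}(\mathcal C_\lambda)\le C_\alpha\bar\sigma\,\mathrm{vr}(D(\kappa\rho))$. Lemma 3 and (2) finish the proof. ∎

**Proof of Theorem 2.** (a) By (7), on $\mathcal E$ we have
$$|z_i^T(\tilde Y-X_J\beta_J^0)|\le|z_i^T\epsilon|+\bar\sigma\rho\,\Omega_*(X_{-J}^Tz_i).$$
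With probability at least $1-\alpha$, also $\max_i|z_i^T\epsilon|\le\sigma_0c_Z$.

(c) Write $V=V_N(\rho)$. By (9),
$$\rho\,\Omega_*(X_{-J}^Tz_i)\le V,\qquad\mathbb E\max_i|z_i^Tg|\le V,\qquad\|z_i\|_2\le\sqrt{\pi/2}\,V.$$
Gaussian concentration gives $c_Z\le V(1+\sqrt{\pi\log(1/\alpha)})$. For $b,b'\in\mathcal S_N$,
$$|u_i^T(b-b')|=|z_i^TX_J(b-b')|\le2\bar\sigma(c_Z+V).$$
By (8),
$$\mathrm{diam}_N(\mathcal S_N)\le4\big(2+\sqrt{\pi\log(1/\alpha)}\big)\,\bar\sigma\,V_N(\rho).\tag{13}$$
Now apply Lemma 5.

(b) For $N=N_\rho$, the scores of Lemma 1 are feasible in (9). Therefore
$$V_N(\rho)\le\sqrt{2\log(2m)/q}+1\le\sqrt{2\log10}+1.$$
By (13), $\mathcal S_N$ lies in a translate of $C_\alpha\bar\sigma D(\rho)$. Now apply Lemma 3. ∎

### 8.3 Proofs for Section 4

We start with a change of measure. Let $\mathcal C$ be valid, and let "size" mean either $\mathrm{vr}$ or $\mathrm{diam}_N$. Put
$$\delta=8\sup_{\beta\in\Theta(\rho)}\mathbb E_\beta\,\mathrm{size}(\mathcal C),\qquad A_b=\{b\in\mathcal C,\ \mathrm{size}(\mathcal C)\le\delta\}.$$
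We may assume $\delta<\infty$.

For each $b$ there is a $\beta\in\Theta(\rho)$ with $\beta_J=b$ and $\|X\beta\|_2=d(b)$. Validity and Markov's inequality give $\mathbb P_\beta(A_b)\ge3/4$. The likelihood ratio of $\mathbb P_\beta$ to $\mathbb P_0$ has second moment $e^{d(b)^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(A_b)\ge\tfrac9{16}e^{-d(b)^2}.\tag{14}$$

**Proof of Lemma 3.** Let size mean $\mathrm{vr}$. By Fubini's theorem,
$$\int\mathbb P_0(A_b)\,db=\mathbb E_0\big[\mathrm{vol}(\mathcal C)\,1\{\mathrm{vr}(\mathcal C)\le\delta\}\big]\le\delta^q\,\mathrm{vol}\,\mathbb B.\tag{15}$$
On $D(\rho)$ we have $d(b)\le\sqrt q$. So (14) gives $\mathrm{vr}(D(\rho))\le16e\delta/9$. The first claim follows because $128e/9<39$. For the second, apply the same argument to the events $\{b\in\mathcal C\}$. ∎

**Proof of Lemma 4.** Consider measurable maps $\pi=(\pi_i^+,\pi_i^-)_{i\le m}$ from $\mathbb R^n$ to the probability simplex in $\mathbb R^{2m}$. Put $p_i=\mathbb E[\pi_i^+(g)+\pi_i^-(g)]$. Let $\mathcal Y$ be the set of all tuples $(y_i)_{i\le m}$ of the form
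$$y_i=\mathbb E\big[(\pi_i^+(g)-\pi_i^-(g))\,g\big]+p_ik_i,\qquad k_i\in K.$$
This set is convex because $K$ is convex. It is compact because $K$ is compact and the maps $\pi$ form a weakly compact subset of Gaussian $L^2$. Since $\max_{k\in K}z^Tk=\rho\,\Omega_*(X_{-J}^Tz)$, the objective in (9) is the support function of $\mathcal Y$.

At a minimizer $(z_i)$, some subgradient is orthogonal to the feasible directions. So there is a $y\in\mathcal Y$ with $\sum_iy_i^Tz_i=V_N(\rho)$ and with every $y_i$ in the column space of $X_J$. If $p_i=0$, then $y_i=0$. Otherwise write $y_i=p_iX_Jb_i$.

Given $g$, draw an index $I$ and a sign $\varsigma$ with probabilities $\pi_i^\pm(g)$. Then
$$X_Jb_I=\mathbb E[\varsigma g\mid I]+k_I,\qquad V_N(\rho)=\sum_ip_iu_i^Tb_i\le\mathbb EN(b_I).$$
Let $\eta$ be an independent uniform sign, and put $B=\eta b_I$ and $g'=\eta\varsigma g$. The sign $\eta\varsigma$ is independent of $g$, so $g'$ is standard normal. Moreover,
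$$X_JB-\mathbb E[g'\mid\eta,I]=\eta k_I\in K.$$
Conditioning on $B$ gives (10). Finally, $\mathbb EB=0$, and $B$ has at most $2m$ values. ∎

**Proof of Lemma 5.** Let size mean $\mathrm{diam}_N$. The function $d$ is convex with $d(0)=0$, so $d(b/L)\le d(b)/L$ for $L\ge1$.

*Step 1: covering.* If $N(b-b')>\delta$, then $A_b$ and $A_{b'}$ are disjoint. By (14), a subset of $\{d\le t\}$ with pairwise distances above $\delta$ has at most $\frac{16}9e^{t^2}$ points. Hence, for every integer $l\ge1$, the set $\{d\le\sqrt l\}$ is covered by at most $e^{2l}$ closed $N$-balls of radius $\delta$.

Also $\frac{16}9e^{1/9}<2$, so $d(b)\le1/3$ implies $N(b)\le\delta$. By scaling,
$$N(b)\le\delta\max\{1,3d(b)\}\quad\text{for all }b.\tag{16}$$

*Step 2: entropy.* Let $A$ be an event of positive probability and $v=\mathbb E[g\mid A]$. By Jensen's inequality,
$$e^{\|v\|_2^2}\le\mathbb E[e^{v^Tg}\mid A]\le e^{\|v\|_2^2/2}/\mathbb P(A).$$
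So $\|v\|_2^2\le2\log(1/\mathbb P(A))$. Writing $H$ for Shannon entropy, we conclude that every admissible $B$ satisfies
$$\mathbb E\,d(B)^2\le\mathbb E\|\mathbb E[g\mid B]\|_2^2\le2H(B).\tag{17}$$

*Step 3: averaging.* Let $B$ be admissible and put $l=\lfloor d(B)^2/25\rfloor+1$. Then $d(B/5)\le\sqrt l$. Let the label $F$ consist of $l$ and the first ball of the $l$-th cover that contains $B/5$.

Give each label at level $l$ the weight $e^{-3l}$. These weights sum to at most $\sum_{l\ge1}e^{-l}<1$. Gibbs' inequality and (17) give
$$H(F)\le3\,\mathbb El\le3+\tfrac6{25}H(B)\le3+\tfrac14H(B).$$

Put $B'=\mathbb E[B\mid F]$. This is a function of $B$, and $\mathbb E[B\mid B']=B'$. Conditioning (10) on $B'$ shows that $B'$ is admissible. Both $B$ and $B'$ lie in the same ball of radius $5\delta$. Thus
$$N(B-B')\le10\delta,\qquad H(B')-4\le\tfrac14\big(H(B)-4\big).$$

*Step 4: iteration.* Start from the vector $B_0$ of Lemma 4, for which $H(B_0)\le3q$. Apply Step 3 a total of $j=\lceil\log_4(3q)\rceil$ times, obtaining $B_1,\dots,B_j$. Then $H(B_j)\le5$. By (16) and (17), $\mathbb EN(B_j)^2\le91\delta^2$. The triangle inequality gives
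$$V_N(\rho)\le\mathbb EN(B_0)\le10(j+1)\delta.$$

If $N$ comes from an inner product, the relation $\mathbb E[B_i\mid B_{i+1}]=B_{i+1}$ gives
$$\mathbb EN(B_0)^2=\mathbb EN(B_j)^2+\sum_{i<j}\mathbb EN(B_i-B_{i+1})^2\le100(j+1)\delta^2.$$
Now use $j+1\le\log_4(48q)$ and take the infimum over valid sets. ∎

**Proof of Lemma 6.** Let $\tilde b$ minimize $\max_i|z_i^T(Y-X_Jb)|$. By (8) and the triangle inequality,
$$N(\tilde b-\beta_J)\le4\max_i|z_i^T(Y-X_J\beta_J)|\le4\max_i\{|z_i^T\epsilon|+\rho\,\Omega_*(X_{-J}^Tz_i)\}.$$
The right side is convex in $\epsilon$, which proves the upper bound.

For the lower bound take $B$ from Lemma 4, write $\theta(B)=\mathbb E[g\mid B]$, and let $B^*$ be an independent copy of $B$. By (10) there is a random $\beta\in\Theta(\rho)$, determined by $B$, with $\beta_J=B$ and $X\beta=\theta(B)$. Take $\epsilon=\theta(B^*)$. Its law lies in $\mathcal G$ by Jensen's inequality.

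Now $Y=\theta(B)+\theta(B^*)$ is symmetric in $B$ and $B^*$. So every estimator satisfies
$$2\,\mathbb EN(\tilde b-B)\ge\mathbb EN(B-B^*)\ge\mathbb EN(B)\ge V_N(\rho),$$
where the second inequality uses $\mathbb EB^*=0$. ∎

### 8.4 Proofs for Section 5

**Proof of Lemma 7.** Put $e=\|\Pi\epsilon\|_n$, $w=W^T\epsilon/n$ and $y=\lambda_0\|h\|_1$. Since $\beta_J$ is not penalized,
$$\hat e:=\|Y-X\hat\beta\|_n=\|\Pi\epsilon-Wh\|_n.$$
With the stated probability, $\sigma_0/2\le e\le5\sigma_0/4$ and $\|w\|_\infty\le\sigma_0\lambda_0/4\le\lambda_0e/2$.

Let $S=\{k\notin J:|\beta_k^0|>\sigma_0\lambda_0\}$, and let $t$ be the $\ell_1$-norm of $\beta^0$ outside $J\cup S$. Then $|S|\le s$ and $t\le s\sigma_0\lambda_0$. Convexity and the definition of $\hat\beta$ give
$$-y/2\le-w^Th/e\le\hat e-e\le\lambda_0(\|\beta^0_{-J}\|_1-\|\hat\beta_{-J}\|_1).$$
The right side is at most $y$, and also at most $2\lambda_0(\|h_S\|_1+t)-y$. Hence $|\hat e-e|\le y$ and $\|h\|_1\le4\|h_S\|_1+4t$.

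If $\|h_S\|_1\le t$, then $\|h\|_1\le8t\le\rho\sigma_0$. Otherwise $\|h\|_1\le8\|h_S\|_1$, and (11) applies. We have
$$\|Wh\|_n^2=\hat e^2-e^2+2w^Th\le3ey+y^2,$$
so $y^2\le64s\lambda_0^2\phi^{-2}(3ey+y^2)$. This gives $y\le384s\lambda_0^2e/\phi^2\le\lambda_0\rho\sigma_0$. ∎

**Proof of Theorem 3.** (a) With probability tending to one, all columns have $\|X_k\|_n\le2$. The matrix $W^TW$ is distributed as $\tilde X^T\tilde X$, where $\tilde X$ has $n'=n-q$ independent $\mathcal N(0,\Sigma')$ rows. Here $\Sigma'$ is the conditional covariance of the nuisance variables given those in $J$. Its diagonal is at most one, and its eigenvalues are at least $1/\Lambda$.

By Raskutti et al. (2010, Theorem 1), with probability tending to one,
$$\|\tilde Xv\|_2/\sqrt{n'}\ge\tfrac14\|\Sigma'^{1/2}v\|_2-9\sqrt{\log p/n'}\,\|v\|_1\quad\text{for all }v.$$
On the cone in (11) we have $\|v\|_1\le8\sqrt s\|v\|_2$. So (11) holds with a constant $\phi$. Lemma 7 and Theorem 1(b), applied given $X$, yield the coverage.

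Write $X_J=X_{-J}\Gamma^0+U$, where $U$ is independent of $X_{-J}$ and has rows with covariance $((\Sigma^{-1})_{JJ})^{-1}$. Put $Q'=U(U^TU)^{-1/2}$. For $k\notin J$ the vector $Q'^TX_k$ is standard normal. So $Q'$ satisfies (6) with probability at least $1-1/p$. Moreover,
$$Q'^TX_J=(U^TU)^{1/2}+Q'^TX_{-J}\Gamma^0.$$
Given $U$, the last matrix has $q$ independent Gaussian rows with covariance at most $\Lambda I$. Its operator norm is $O_{\mathbb P}(\sqrt q)=o_{\mathbb P}(\sqrt n)$. Also, $U^TU/n$ differs from its mean by $o_{\mathbb P}(1)$ in operator norm. By Lemma 2,
$$|\det M|^{1/q}\ge(1-o_{\mathbb P}(1))\sqrt n\,\det((\Sigma^{-1})_{JJ})^{-1/(2q)}.$$
Finally, $\kappa\sqrt n\lambda\le\sqrt{2\log2p}+2\sqrt{\log p}$. Theorem 1(b) gives the claim.

(b) Define $\delta$ and $A_b$ as in Subsection 8.3, with the supremum over the present parameters. Let $\mathbb P_0$ correspond to $\Sigma=I$, $\beta^0=0$ and $\sigma_0=1$. Inequality (15) still holds.

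First take $\Sigma=I$, $\sigma_0=1$ and $\beta^0=(b,0)$ with $\|b\|_2\le\sqrt{q/n}$. Apply the Cauchy–Schwarz argument on the event $\|X_J\|_{\rm op}\le2\sqrt n$, whose probability tends to one. This gives $\mathbb P_0(A_b)\ge e^{-4q}/2$ for large $n$. By (15), $\delta\ge c\sqrt{q/n}$.

For the second term we use the prior of Cai and Guo (2017) in every direction. Put $\tau^2=\zeta\log p/(4n)$, so that $s\tau^2\to0$. Fix $b$ with $0<\|b\|_2\le s\tau^2$, and put $u=b/\|b\|_2$ and $t=\|b\|_2/(s\tau^2)$. For a uniformly random $S\subset J^c$ of size $s$, let $\gamma=\tau1_S$ and
$$\Sigma_{JJ}=I,\quad\Sigma_{-J,-J}=I,\quad\Sigma_{-J,J}=\gamma u^T,\quad\beta^0=(b,-t\gamma),\quad\sigma_0^2=1-\beta^{0T}\Sigma\beta^0.$$
These parameters are allowed for large $n$.

For one observation $(x,y)$, both $(x_J,y)$ and $x_{-J}$ are standard normal. Their cross-covariance is $\gamma v^T$, where $v=(u,\|b\|_2-t)$ and $\|v\|_2^2\le2$. A Gaussian integral shows that the likelihood ratios $L_S$ with respect to $\mathbb P_0$ satisfy
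$$\mathbb E_0L_SL_{S'}=\big(1-\|v\|_2^2\tau^2|S\cap S'|\big)^{-n}\le p^{\zeta|S\cap S'|}.$$
Average over independent $S$ and $S'$, and compare the hypergeometric law with the binomial. The result is at most
$$\big(1+sp^\zeta/(p-q)\big)^s\le\exp(2p^{-\zeta}).$$
So the mixture tends to $\mathbb P_0$ in total variation, uniformly in $b$. Hence $\mathbb P_0(A_b)\ge1/2$ for large $n$, and (15) gives $\delta\ge s\tau^2/2$. ∎

**Proof of the claims in Example 1.** We have
$$e_j^TY/\sqrt n=\beta_j+\sum_k\beta_{jk}+e_j^T\epsilon/\sqrt n.$$
Let $\mathbb B_1$ be the unit $\ell_1$-ball of $\mathbb R^q$. The set $(c_q/\sqrt n)\mathbb B+\rho\mathbb B_1$, centred at these $q$ statistics, is valid. It lies in a translate of $2\rho\mathbb B_1$ for large $q$. So $\mathcal V(\rho)=O(\rho/\sqrt q)$, and Theorem 2(b) applies.

Put $f_j=q^{-1}\sum_ke_{jk}$. These vectors are orthonormal. For $\|u\|_2\le1$ and $t>0$ take the score
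$$z(u)=n^{-1/2}\sum_ju_j\big(e_j-q\,1\{|u_j|>t\}f_j\big).$$
Then $X_J^Tz(u)=u$ and $\|X_{-J}^Tz(u)\|_\infty\le t$. Since $\sum_j|u_j|1\{|u_j|>t\}\le1/t$, the Euclidean norm has
$$V_N(\rho)\le\rho\big(1/q+t^{-1}\sqrt{2\log(2q)/q}+t\big).$$
Choose $t=(\log q/q)^{1/4}$ and use (13).

For the ellipsoid, fix $j$. Take $\beta_j=-\rho$, $\beta_{jk}=\rho/q^2$ for all $k$, and all other coefficients zero. Then $\beta\in\Theta(\rho)$ and $X\beta=\sqrt qf_j$. With probability tending to one, uniformly in $j$, we have $\|X^TY\|_\infty/n<\lambda_0\|Y\|_n$. On this event the square-root Lasso is zero.

Let $M'_j$ be the $j$-th column of $M'$, and put $v_j=\sqrt qM'Lf_j+\rho M'_j$. Validity gives, for large $q$,
$$\mathbb P(\|v_j+M'Lg\|_2\le1)\ge3/4.$$
The events for $g$ and $-g$ intersect, so $\|v_j\|_2\le1$. It follows that $\mathbb P(\|M'Lg\|_2\le2)\ge3/4$.

Since $\mathbb E\|M'Lg\|_2^4\le3\|M'L\|_F^4$, the Paley–Zygmund inequality gives
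$$\mathbb P\big(\|M'Lg\|_2^2\ge\|M'L\|_F^2/10\big)\ge0.27.$$
Hence $\|M'L\|_F\le7$, and
$$\rho\|M'\|_F\le\Big(\sum_j\|v_j\|_2^2\Big)^{1/2}+\sqrt q\,\|M'L\|_F\le8\sqrt q.$$
The volume radius of the ellipsoid is therefore $|\det M'|^{-1/q}\ge\sqrt q/\|M'\|_F\ge\rho/8$. ∎

### 8.5 Proof for Section 6

**Proof of Lemma 8.** Let $\|G\|_\Omega^*\le1$. By (12), $\Omega_*(G\vartheta)\le1$, so $\kappa=\sqrt q$ is always allowed.

For the $\ell_1$-norm the rows of $G$ have length at most one. We have $\mathbb Ee^{v^T\vartheta}\le e^{\|v\|_2^2/(2q)}$ for all $v$. The usual maximal inequality then gives $\mathbb E\|G\vartheta\|_\infty\le\sqrt{2\log(2p)/q}$.

For a general norm we use Pisier's bound on the $K$-convexity constant (Pisier, 1989, Chapter 2). It states that if $\psi$ is a square-integrable map from $\mathbb R^q$ into a normed space $(\mathbb R^k,\Omega)$, and $\Gamma=\mathbb E[\psi(g)g^T]$, then
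$$\big(\mathbb E\,\Omega(\Gamma g)^2\big)^{1/2}\le C\log(ek)\,\big(\mathbb E\,\Omega(\psi(g))^2\big)^{1/2}.$$
Choose a measurable $\psi$ with $\Omega(\psi(x))\le1$ and $\psi(x)^TGx=\Omega_*(Gx)$. Then
$$\mathbb E\,\Omega_*(Gg)=\mathrm{tr}(G^T\Gamma)\le\|\Gamma\|_\Omega\le\sqrt{\pi/2}\,C\log(ep).$$
Finally, $\mathbb E\,\Omega_*(Gg)=\mathbb E\|g\|_2\;\mathbb E\,\Omega_*(G\vartheta)$ and $\mathbb E\|g\|_2\ge\sqrt{2q/\pi}$. ∎
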